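\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oY}{\bar{Y}}
\allowdisplaybreaks

\begin{document}

\title{Two-Way Wiretap Channel with Layered Noise and a Noiseless
Eavesdropper: Adaptation Acts as Broadcast Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adaptation Acts as Broadcast Feedback}
\institute{}
\maketitle

\begin{abstract}
We ask what adaptive coding is worth on the additive two-way wiretap channel
over $\FF_q$ when the legitimate links are noisy but the eavesdropper hears the
sum of the inputs without noise.
First, we consider layered noise, which includes $q$-ary symmetric noise, and
assume that the noise levels become public after each channel use. We determine
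the adaptive and non-adaptive secrecy capacity regions under both joint and
individual secrecy. Under joint secrecy, they equal the capacity regions of a
broadcast channel that has no secrecy constraint, with and without feedback
respectively. Adaptation multiplies the joint secrecy sum capacity by at most
$4/3$, and this factor is sharp.
Second, we show that hiding the levels changes the regions by at most an
explicit gap when both links have positive capacity. For $q$-ary symmetric noise
with fixed parameters, the gap stays bounded as $q\to\infty$.
Third, for any finite field and any two independent and identically distributed
noises, adaptation increases the joint secrecy sum capacity if and only if the
noise is not uniform on a coset of an additive subgroup.
\end{abstract}

\section{Introduction}
In Shannon's two-way channel \cite{Shannon}, each user may adapt its input to
what it has received so far. On modulo-additive channels this freedom is
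useless: non-adaptive codes already attain the capacities of both directions at
once \cite{SAL}.

The two-way wiretap channel (TW-WC) of Tekin and Yener \cite{TY} adds an
eavesdropper. On a modulo-additive channel, one user can communicate secretly at
full capacity while the other jams \cite{LEP}, so the difficulty lies in serving
both directions. El Gamal et al.\ \cite{GKYG} combined jamming with key
exchange, which redistributes the secrecy rate between the users and leaves its
sum unchanged. Pierrot and Bloch \cite{PB} treated strong secrecy and used the
jamming noise as a source of keys. He and Yener \cite{HY} gave an outer bound
for adaptive codes, solved the noiseless binary channel, and showed that
ignoring the received signals can cause an unbounded loss on Gaussian channels.
Further converses, for key agreement, are due to Gohari and Kramer \cite{GK}.
Hayashi and Chen \cite{HC23} proved converses for non-adaptive codes on certain
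additive channels. Their recent work \cite{CH26,HC26} concerns one-sided
secrecy; \cite{HC26} separates adaptive from non-adaptive codes and leaves
broader adaptive capacity results open.

Our starting point is the paper of Chen and Hayashi \cite{CH24}, which analyzes
two adaptive methods. One is key exchange. The other exploits the correlation
among the outputs, and is applied there to the additive channel over $\FF_q$
with independent noises $N_1,N_2$ at the users and $N_3$ at the eavesdropper.
Up to a rescaling of $N_3$, the advantage it creates is $H(N_i-N_3)-H(N_i)$.
This vanishes when $N_3=0$. Hence neither method improves the joint secrecy
sum-rate against a noiseless eavesdropper, which is the one to design for when
her noise is unknown. Is adaptation of any use against her, and if so, of
exactly how much?

In this paper, we answer this question for layered noise, which leaves a random
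number of leading coordinates of a symbol intact and randomizes the rest. This
is the finite-field fading model of Tse and Yates \cite{TseYates}, and $q$-ary
symmetric noise is a special case. When these numbers, the levels, are announced
after each use, we determine all four capacity regions (adaptive or not, joint
or individual secrecy). The joint secrecy regions have a simple description.
Imagine that the eavesdropper is a transmitter, who broadcasts the sum of the
inputs to the two users over their noisy links. Non-adaptive secret
communication achieves exactly the capacity region of this broadcast channel,
and adaptive secret communication achieves exactly its \emph{feedback} capacity
region. We then remove the announcements at the price of an explicit gap, which
brings us back to the channel of \cite{CH24}. For instance, let each link
independently replace a symbol by a uniform one with probability $1/2$. Then the
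joint secrecy sum capacity is $\frac35\log q+O(1)$ with adaptation and
$\frac12\log q+O(1)$ without it. Finally, for independent and identically
distributed (i.i.d.) noises with an arbitrary law, we find exactly when
adaptation increases that sum capacity. We know of no earlier exact secrecy
capacity region for a noisy additive TW-WC on which adaptation increases the sum
capacity.

Several ingredients are borrowed. Keys drawn from acknowledged erasures were
used by Czap et al.\ \cite{CPFD} for a single transmitter. Letting both users
share one linear code comes from relaying and structured jamming \cite{NG,HY14}.
Our converse refines that of \cite{HY} by the auxiliary variable of a degraded
broadcast channel, in the spirit of \cite{OL}. On the broadcast side, the
feedback capacity region is due to Georgiadis and Tassiulas \cite{GT} for one
layer and to Wang and Han \cite{WH} for parallel erasure links. Li, Tuninetti
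and Devroye \cite{LTD} gave inner and outer bounds for the layered model. Our
claims of novelty concern the wiretap channel and its identification with the
broadcast channel.

Section \ref{sec:model} states the model and the results, and Section
\ref{sec:pre} collects standard lemmas. Sections \ref{sec:conv} and
\ref{sec:code} give the converse and the codes for public levels. Section
\ref{sec:hidden} treats hidden levels and general noise laws, and Section
\ref{sec:end} concludes. The broadcast channel is handled in the appendix.

\section{Channel model and secrecy capacity results}\label{sec:model}
\subsection{Formulation}
Logarithms are to base $2$, and $i'=3-i$ denotes the partner of User $i$.
Consider the additive TW-WC of \cite{CH24} with $N_3=0$. After rescaling the
inputs, each user can subtract its own signal and rescale its output. This gives
\begin{equation}\label{eq:channel}
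Y_1=X_2+N_1,\qquad Y_2=X_1+N_2,\qquad Z=X_1+X_2
\end{equation}
over $\FF_q$, where the pair $(N_1,N_2)$ is drawn afresh at each use. All
assumptions on the noises refer to this form. The link from User $i$ has
capacity $C_i=\log q-H(N_{i'})$.

In a code of length $n$, User $i$ holds a uniform message $M_i$ of rate $R_i$
and private randomness, independent of those of User $i'$. An \emph{adaptive}
encoder computes $X_{i,t}$ from these and from the user's past outputs. A
\emph{non-adaptive} encoder does not use the outputs. Each user decodes the
other's message from its own message, inputs and outputs, and the error
probability must vanish. Strong \emph{joint} secrecy requires
$I(M_1,M_2;Z^n)\to0$, and strong \emph{individual} secrecy requires
$I(M_i;Z^n)\to0$ for $i=1,2$. Weak secrecy only requires these leakages to be
$o(n)$. We write $\cC_{J,A},\cC_{I,A},\cC_{J,N},\cC_{I,N}$ for the strong
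secrecy capacity regions, where $J,I$ indicate the criterion and $A,N$ indicate
adaptive or non-adaptive codes. Let $S_A$ and $S_N$ be the maxima of $R_1+R_2$
over $\cC_{J,A}$ and $\cC_{J,N}$.

\begin{definition}
Let $q=p^d$ with $p$ prime, and identify $\FF_q$ with $\FF_p^d$ through a basis.
The noise is \emph{layered} if there is a random pair
$L=(L_1,L_2)\in\{0,\dots,d\}^2$ such that, given $L$, the two noises are
independent and $N_{i'}$ is uniform on the vectors whose first $L_i$ coordinates
are zero. The levels are \emph{public} if $L$ is appended to all three outputs,
including the eavesdropper's. They are \emph{hidden} if the channel is just
\eqref{eq:channel}.
\end{definition}
The joint law of $L$ is arbitrary. We say that coordinate (or layer) $j$ of
$X_i$ \emph{arrives} if $j\le L_i$.

\subsection{Secrecy capacity regions}
Define $c_1,c_2,u,v\in\mathbb{R}^d$ by
\begin{gather*}
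c_{i,j}=\Pr\{L_i\ge j\}\log p,\qquad
u_j=\Pr\{\max(L_1,L_2)\ge j\}\log p,\\
v_j=\max(c_{1,j},c_{2,j}).
\end{gather*}
Note that $v\le u\le c_1+c_2$ in each coordinate. Let $\one=(1,\dots,1)$. For
$w\in\{u,v\}$, we define two sets of non-negative rate pairs:
\begin{align}
\cR_J(w)&:=\bigcup_{x_1,x_2\in[0,1]^d}
\left\{(R_1,R_2)\ \middle|\
\begin{array}{l}
R_i\le\ip{c_i}{\one-x_i},\\
R_{i'}\le\ip{w}{x_i}
\end{array}\ (i=1,2)\right\},\label{eq:RJ}\\
\cR_I(w)&:=\bigcup_{x_1,x_2\in[0,1]^d}
\left\{(R_1,R_2)\ \middle|\
\begin{array}{l}
R_i\le\ip{c_i}{\one-x_i},\\
R_{i'}\le R_i+\ip{w}{x_i}
\end{array}\ (i=1,2)\right\}.\label{eq:RI}
\end{align}
One may read $x_{i,j}$ as the fraction of time during which User $i$ jams
layer $j$.

\begin{theorem}\label{th:main}
For the channel \eqref{eq:channel} with layered noise and public levels,
\[
\cC_{J,A}=\cR_J(u),\quad \cC_{I,A}=\cR_I(u),\quad
\cC_{J,N}=\cR_J(v),\quad \cC_{I,N}=\cR_I(v).
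\]
The regions are achieved with zero leakage, and the converses hold under weak
secrecy.
\end{theorem}

The \emph{associated broadcast channel} has one transmitter, who knows $M_1$ and
$M_2$ and sends symbols of $\FF_p^d$. Receiver $i$ wants $M_i$ and observes $L$
and the first $L_i$ coordinates of each symbol. There is no secrecy constraint.
Feedback means that the transmitter learns $L$ after each use.

\begin{corollary}\label{cor:bc}
In the setting of Theorem \ref{th:main}, $\cC_{J,A}$ is the capacity region of
the associated broadcast channel with feedback, and $\cC_{J,N}$ is its capacity
region without feedback.
\end{corollary}

\begin{corollary}\label{cor:gain}
In the setting of Theorem \ref{th:main}, $S_N=\ip{v}{\one}$ and
$S_A\le\frac43S_N$. The constant $\frac43$ is attained for a suitable law of
$L$. Moreover, $S_A>S_N$ if and only if $u\ne v$.
\end{corollary}

The remaining results use no public information. We call two regions
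\emph{$\Delta$-close} if every point of either one differs from some point of
the other by at most $\Delta$ in each coordinate.

\begin{theorem}\label{th:hidden}
Consider \eqref{eq:channel} with layered noise, hidden levels and $C_1,C_2>0$.
Each of its four strong secrecy capacity regions is $\Delta$-close to the
corresponding region in Theorem \ref{th:main}, where
\[
\Delta=\Big(1+\frac{\max(C_1,C_2)}{\min(C_1,C_2)}\Big)
\big(H(L_1)+H(L_2)+8\big).
\]
\end{theorem}

\begin{corollary}\label{cor:qsc}
Fix $\gamma_1,\gamma_2\in(0,1)$ and put
$\mu=\gamma_1+\gamma_2-\gamma_1\gamma_2$. In \eqref{eq:channel}, let the noises
be independent, with $N_{i'}$ set to $0$ with probability $\gamma_i$ and drawn
uniformly from $\FF_q$ otherwise. As $q\to\infty$, the regions $\cC_{J,A}$ and
$\cC_{I,A}$ are $O(1)$-close to those given, respectively, by
\[
\frac{R_i}{\gamma_i}+\frac{R_{i'}}{\mu}\le\log q
\qquad\text{and}\qquad
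\frac{R_i}{\gamma_i}+\frac{(R_{i'}-R_i)^+}{\mu}\le\log q
\qquad(i=1,2).
\]
The same holds for $\cC_{J,N}$ and $\cC_{I,N}$ with $\max(\gamma_1,\gamma_2)$ in
place of $\mu$. In particular, if $\gamma_1=\gamma_2=\gamma$, then
\[
S_A=\frac{2\gamma(2-\gamma)}{3-\gamma}\log q+O(1),\qquad
S_N=\gamma\log q+O(1).
\]
\end{corollary}

\begin{theorem}\label{th:iid}
In \eqref{eq:channel}, let $N_1,N_2$ be i.i.d.\ with any law on $\FF_q$. Put
$h=H(N_1)$, $g=H(N_1+N_2)$ and $C=\log q-h$. Then
\[
S_N=C,\qquad S_A\ge C\Big(1+\frac{g-h}{2C+g+h}\Big).
\]
Moreover, $S_A>S_N$ if and only if $N_1$ is not uniform on a coset of an
additive subgroup of $\FF_q$.
\end{theorem}

\section{Preliminaries}\label{sec:pre}
A vector \emph{of rate $R$} is a vector over $\FF_p$ of length
$\lfloor nR/\log p\rfloor$. ``Exponentially small'' refers to $n\to\infty$ with
all other parameters fixed. We use three standard facts.

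\begin{lemma}\label{lem:rank}
A uniformly random $k\times\ell$ matrix over $\FF_p$ has rank less than $\ell$
with probability at most $p^{\ell-k}$.
\end{lemma}
This is the union bound over the non-zero vectors that could lie in the kernel.

\begin{lemma}[linear hashing \cite{Csiszar}]\label{lem:hash}
Let $(V_t,E_t)$ be i.i.d.\ pairs with finite range, where $V_t$ lies in a vector
space over a prime field. For $\epsilon>0$, there are linear maps of $V^n$ with
at most $2^{n(H(V|E)+\epsilon)}$ values from which, given $E^n$, one recovers
$V^n$ with exponentially small error probability.
\end{lemma}
Taking $V=N_{i'}$ and $E$ constant, the kernel of the map is an $\FF_p$-linear
code of rate at least $C_i-\epsilon$ for the link from User $i$. Its error
probability is exponentially small for every message.

\begin{lemma}[privacy amplification \cite{BBCM,RW}]\label{lem:pa}
Let $(Q_t,Z_t)$ be i.i.d.\ pairs with finite range, and let $F$ be a function of
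$Q^n$ with at most $2^{n\rho}$ values. For $0<R<H(Q|Z)-\rho$, there is a vector
$K=K(Q^n)$ of rate $R$ such that the law of $(K,Z^n,F)$ is exponentially close
in total variation to the product of the uniform law and the law of $(Z^n,F)$.
\end{lemma}

\section{Converse}\label{sec:conv}
Let the levels be public, and let $L_t$ be the pair of levels at time $t$. Let
$J_t$ consist of $L_t$ and the first $\max(L_{1,t},L_{2,t})$ coordinates of
$Z_t$. This is a function of the eavesdropper's output. The next lemma says that
the randomness with which a user hides the other's message displaces its own
message.

\begin{lemma}\label{lem:conv}
For an adaptive code with error probability $P_e$, put
$\delta=1/n+P_e(R_1+R_2)$. For $i=1,2$, there is $x_i\in[0,1]^d$ such that
\begin{equation}\label{eq:conv}
R_i\le\ip{c_i}{\one-x_i}+\delta,\qquad
\tfrac1nH(M_{i'}|M_i,J^n)\le\ip{u}{x_i}+\delta.
\end{equation}
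\end{lemma}
\begin{proof}
Let $\oY_{i,t}$ consist of $L_t$ and the coordinates of $X_{i',t}$ that arrive.
The other coordinates of $Y_{i,t}$ are fresh uniform symbols seen by nobody
else, so we may regard them as taken from the private randomness of User $i$.
Let $\Omega_i$ consist of $M_i$ and this enlarged private randomness. Then
$\Omega_1$ and $\Omega_2$ are independent, $X_{i,t}$ is a function of
$(\Omega_i,\oY_i^{t-1})$, and $\oY_{i,t}$ is a function of $(X_{i,t},J_t)$. By
induction, $\oY_i^t$ is a function of $(\Omega_i,J^t)$.

By symmetry, take $i=1$. Put $U_t=(M_1,\Omega_2,\oY_2^{t-1})$ and
\[
x_{1,j}=\frac{1}{n\log p}\sum_{t=1}^n
H(X_{1,t,j}\,|\,X_{1,t,1},\dots,X_{1,t,j-1},U_t)\in[0,1].
\]
The pair $L_t$ is independent of $(U_t,X_{1,t})$, and $X_{2,t}$ is a function of
$U_t$. Hence the chain rule over the layers gives
\begin{align*}
\textstyle\sum_tH(\oY_{2,t}|U_t)&=nH(L)+n\ip{c_1}{x_1},\\
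\textstyle\sum_tH(J_t|U_t)&=nH(L)+n\ip{u}{x_1}.
\end{align*}
Also $H(\oY_{2,t})\le H(L)+\ip{c_1}{\one}$. By Fano's inequality,
\begin{align}
n(R_1-\delta)&\le I(M_1;\oY_2^n|\Omega_2)
\le\sum_t\big[H(\oY_{2,t})-H(\oY_{2,t}|U_t)\big],\label{eq:chain1}
\end{align}
which is at most $n\ip{c_1}{\one-x_1}$. Since $M_2$ is decoded from a function
of $(\Omega_1,J^n)$, Fano's inequality also gives
\begin{align}
H(M_2|M_1,J^n)-n\delta
&\le I(\Omega_1;M_2|M_1,J^n)\le I(\Omega_1;\Omega_2,J^n|M_1)\notag\\
&\stackrel{(a)}{=}H(J^n|M_1,\Omega_2)-H(J^n|\Omega_1,\Omega_2)\notag\\
&\stackrel{(b)}{\le}\sum_tH(J_t|U_t)-H(J^n|\Omega_1,\Omega_2),
\label{eq:chain2}
\end{align}
where $(a)$ uses the independence of $\Omega_1$ and $\Omega_2$, and $(b)$ holds
because $U_t$ is a function of $(M_1,\Omega_2,J^{t-1})$. Finally,
$H(J^n|\Omega_1,\Omega_2)=nH(L)$, so the last line equals $n\ip{u}{x_1}$.\qed
\end{proof}

\subsubsection{Adaptive codes.}
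We have
\begin{align}
H(M_{i'}|M_i,J^n)&\ge nR_{i'}-I(M_1,M_2;J^n),\label{eq:leakJ}\\
H(M_{i'}|M_i,J^n)&\ge nR_{i'}-nR_i-I(M_{i'};J^n).\label{eq:leakI}
\end{align}
The mutual information in \eqref{eq:leakJ} is $o(n)$ under weak joint secrecy,
and that in \eqref{eq:leakI} is $o(n)$ under weak individual secrecy. Passing to
a subsequence along which $x_1$ and $x_2$ converge, we get
$\cC_{J,A}\subset\cR_J(u)$ and $\cC_{I,A}\subset\cR_I(u)$.

\subsubsection{Non-adaptive codes.}
Here the levels are independent of the messages and all the inputs, so the
leakage does not depend on their law. Given $L_i^n$, the sequence $L_{i'}^n$ is
independent of the messages, the inputs and $Y_{i'}^n$. Thus the least error
probability for $M_i$ depends only on the marginal law of $L_i$. We may
therefore couple $L_1$ and $L_2$ as non-decreasing functions of one uniform
variable, which at most doubles $P_e$. Under this coupling the events
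$\{L_1\ge j\}$ and $\{L_2\ge j\}$ are nested, so $u=v$. Hence
$\cC_{J,N}\subset\cR_J(v)$ and $\cC_{I,N}\subset\cR_I(v)$.

\section{Adaptive coding}\label{sec:code}
The levels are again public. The code rests on two observations. Suppose that a
message symbol is lost, but the jamming symbol that covered it arrives. Then the
sender knows the sum $Z$ of the two. Sending $Z$ later repairs the loss and
tells the eavesdropper nothing new, so both users can send such repairs at once,
with no jamming. Furthermore, if both users send data with the same linear code,
the eavesdropper sees only the sum of the data, and one key hides both
directions.

\subsection{Code construction}
A round consists of $n$ channel uses, that is, $nd$ positions $(t,j)$. Split the
positions of each layer, in fixed proportions, into four classes: $A_0$, where
both users jam; $A_i$ for $i=1,2$, where User $i$ sends and User $i'$ jams; and
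$A_3$, where both send. For $w\in\mathbb{R}^d$, let $w(A)$ be the sum over $j$
of $w_j$ times the proportion of layer $j$ given to the class $A$.

The code has $B$ sessions in $B+1$ rounds. Session $b$ uses $A_0,A_1,A_2$ in
round $b$ and $A_3$ in round $b+1$. Unused positions carry $0$. Different
sessions have independent messages and randomness, so we describe one session.

The message of User $i$ has a \emph{shielded} part $M_{i,s}$ and an
\emph{aligned} part $M_{i,a}$, which are vectors of rates $R_{i,s}$ and
$R_{i,a}$. We also use a \emph{report} $W_i$ of rate $R_{i,w}$ and a key $K$ of
rate $R_K$. We require, for $i=1,2$,
\begin{align}
R_{i,s}&\le c_i(A_i)+R_{i,w},&
R_{i,w}&\le u(A_i)-c_i(A_i),\label{eq:r1}\\
R_{i,a}+R_{i,w}&\le c_i(A_3),&
R_K&\le u(A_0).\label{eq:r2}
\end{align}
We multiply $R_{i,s}$ by $1-2\epsilon$ and the other rates by $1-\epsilon$.
Then every inequality with a non-zero left side is strict. Letting $n\to\infty$,
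and then $\epsilon\to0$ and $B\to\infty$, User $i$ approaches the rate
$R_{i,s}+R_{i,a}$.

\smallskip
\noindent{\it Codebook Generation:}
Draw independent uniform matrices $G_1,G_2,G_3$ over $\FF_p$, where the rows of
$G_k$ are indexed by $A_k$.

\smallskip
\noindent{\it Encoding, first round:}
On $A_0$, both users send fresh uniform symbols. On $A_i$, User $i$ sends
$G_iM_{i,s}$ and User $i'$ sends fresh uniform symbols. Then the following
vectors are formed, with positions taken in a fixed order.
\begin{itemize}
\item $W_i$ lists $Z$ at the first positions of $A_i$ where $X_{i'}$ arrived and
$X_i$ did not. User $i$ knows these values. If there are too few positions, the
missing entries are zero.
\item $K$ uses the first positions of $A_0$ where at least one input arrived.
Its entry is $X_1$ if $X_1$ arrived, and $X_2$ otherwise. Both users know these
values. If there are too few positions, User 1 completes $K$ with private
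uniform symbols.
\end{itemize}

\noindent{\it Encoding, second round:}
Pad $M_{1,a}$, $M_{2,a}$ and $K$ with zeros to the largest of their lengths. On
$A_3$, Users 1 and 2 send, respectively,
\[
G_3\,(M_{1,a}+K,\;W_1,\;0)\qquad\text{and}\qquad G_3\,(M_{2,a},\;0,\;W_2).
\]

\noindent{\it Decoding:}
User 2 first removes the contribution of $K$. User $i'$ solves for
$(M_{i,a},W_i)$ from the symbols that arrived on $A_3$. At each position
reported in $W_i$, it computes $X_i=Z-X_{i'}$. From these symbols and those that
arrived on $A_i$, it solves for $M_{i,s}$.

\subsection{Reliability analysis}
Each relevant count of positions is a sum of $n$ independent variables bounded
by $d$. By Hoeffding's inequality and the right-hand conditions in \eqref{eq:r1}
and \eqref{eq:r2}, there are enough positions for $W_i$ and $K$, except with
exponentially small probability. In the same way, by the left-hand conditions,
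each non-trivial linear system in the decoding has more equations than unknowns,
by a margin linear in $n$. The rows that occur in a system depend only on the
levels, which are independent of the matrices. By Lemma \ref{lem:rank}, the
average error probability is exponentially small. We fix matrices that attain
this average.

\subsection{Secrecy analysis}
Condition on all the levels. The sessions are then independent. Let $Z'$ be the
eavesdropper's output on $A_0\cup A_1\cup A_2$ in one session. On
$A_1\cup A_2$, each symbol of $Z'$ contains its own fresh jamming symbol. On
$A_0$, the sum $X_1+X_2$ is independent of each summand. Therefore $Z'$, $K$ and
the pair of messages are mutually independent, and $K$ is uniform. The output on
$A_3$ is
\[
G_3\,(\Sigma,W_1,W_2),\qquad \Sigma=M_{1,a}+M_{2,a}+K,
\]
and $W_1,W_2$ are functions of $Z'$. Hence the leakage about either message, or
about both, is at most the corresponding mutual information with $\Sigma$.

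\subsubsection{Joint Secrecy.}
If $R_K=\max(R_{1,a},R_{2,a})$, then $\Sigma$ is independent of the pair of
messages, and the leakage is zero. Let $(R_1,R_2)\in\cR_J(u)$, with $x_1,x_2$ as
in \eqref{eq:RJ}. Give $A_0,A_1,A_2,A_3$ the proportions
\[
x_{1,j}x_{2,j},\quad (1-x_{1,j})x_{2,j},\quad
x_{1,j}(1-x_{2,j}),\quad (1-x_{1,j})(1-x_{2,j})
\]
of layer $j$. The conditions in \eqref{eq:RJ} become
\[
R_i\le c_i(A_i)+c_i(A_3),\qquad R_i\le u(A_i)+u(A_0).
\]
Choose
\[
R_{i,s}=\min\{R_i,u(A_i)\},\quad R_{i,a}=R_i-R_{i,s},\quad
R_{i,w}=\big(R_{i,s}-c_i(A_i)\big)^+.
\]
Since $u(A_i)\ge c_i(A_i)$, condition \eqref{eq:r1} holds, and
$R_{i,a}+R_{i,w}=(R_i-c_i(A_i))^+\le c_i(A_3)$. Also
$R_{i,a}=(R_i-u(A_i))^+\le u(A_0)$ for both $i$, so \eqref{eq:r2} holds. Thus
$\cR_J(u)\subset\cC_{J,A}$.

\subsubsection{Individual Secrecy.}
If $R_K=0$ and $R_{1,a}=R_{2,a}$, then $\Sigma$ is independent of each single
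message, and both individual leakages are zero. Let $(R_1,R_2)\in\cR_I(u)$, and
assume $R_1\ge R_2$ by symmetry. Scale $x_2$ down until
$\ip{u}{x_2}=R_1-R_2$; this preserves $R_2\le\ip{c_2}{\one-x_2}$. Give $A_1$ the
proportions $x_2$ and $A_3$ the rest. Choose
\[
R_{1,s}=u(A_1)=R_1-R_2,\quad R_{1,w}=u(A_1)-c_1(A_1),\quad
R_{1,a}=R_{2,a}=R_2,
\]
and let the other rates be zero. Then \eqref{eq:r1} holds. So does
\eqref{eq:r2}, because $R_2\le c_2(A_3)$ and
\[
R_{1,a}+R_{1,w}=R_1-c_1(A_1)\le\ip{c_1}{\one}-c_1(A_1)=c_1(A_3).
\]
Thus $\cR_I(u)\subset\cC_{I,A}$.

\subsection{The non-adaptive special case}\label{sec:na}
When $R_{1,w}=R_{2,w}=R_K=0$, the encoders do not use their outputs.

For joint secrecy, using only $A_1$ and $A_2$ achieves the set $\cT$ of
non-negative pairs with $R_1\le\ip{c_1}{z}$ and $R_2\le\ip{c_2}{\one-z}$ for
some $z\in[0,1]^d$. This set is compact, convex and closed under lowering the
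rates. For $\lambda_1,\lambda_2\ge0$, the maximum of
$\lambda_1R_1+\lambda_2R_2$ over $\cT$ is
$\sum_j\max(\lambda_1c_{1,j},\lambda_2c_{2,j})$. If $\lambda_i\ge\lambda_{i'}$,
every point of $\cR_J(v)$ satisfies
\[
\lambda_1R_1+\lambda_2R_2\le\sum_j\max(\lambda_ic_{i,j},\lambda_{i'}v_j)
=\sum_j\max(\lambda_1c_{1,j},\lambda_2c_{2,j}).
\]
Hence $\cR_J(v)\subset\cT\subset\cC_{J,N}$. By the converse, the three sets are
equal.

For individual secrecy, let $(R_1,R_2)\in\cR_I(v)$ with $R_1\ge R_2$. Let $z$
equal $x_2$ on the layers with $c_{1,j}>c_{2,j}$, and $0$ elsewhere. If
$\ip{c_1}{z}>R_1-R_2$, scale $z$ down until equality holds. Put
$R=R_1-\ip{c_1}{z}$, so that $R_2\le R\le\ip{c_1}{\one-z}$. We also have
$R\le\ip{c_2}{\one-z}$. Indeed, if $z$ was scaled, then $R=R_2$ and $z\le x_2$.
Otherwise
\[
R\le R_2+\ip{v}{x_2}-\ip{c_1}{z}=R_2+\ip{c_2}{x_2-z}\le\ip{c_2}{\one-z}.
\]
Give $A_1$ the proportions $z$ and $A_3$ the rest, and take
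$R_{1,s}=\ip{c_1}{z}$ and $R_{1,a}=R_{2,a}=R$. User 2 fills the surplus rate
$R-R_2$ with uniform symbols. This achieves $(R_1,R_2)$ and completes the proof
of Theorem \ref{th:main}.

\subsection{The gain from adaptation}
We prove Corollary \ref{cor:gain}. Taking $\lambda_1=\lambda_2=1$ above gives
$S_N=\ip{v}{\one}$. Since $u\le2v$, every point of $\cR_J(u)$ satisfies
\[
2R_i+R_{i'}\le\sum_j\max(2c_{i,j},u_j)\le2S_N\qquad(i=1,2).
\]
Adding the two inequalities gives $S_A\le\frac43S_N$.

If $u=v$, then $S_A=S_N$. Suppose that $u_j>v_j$, so that $c_{1,j},c_{2,j}>0$.
The constraints in \eqref{eq:RJ} are additive over the layers, and those of
layer $j$ alone are $R_i/c_{i,j}+R_{i'}/u_j\le1$ for $i=1,2$. Both are tight at
\[
R_i=\frac{u_jc_{i,j}(u_j-c_{i',j})}{u_j^2-c_{1,j}c_{2,j}},
\quad\text{where}\quad
R_1+R_2=v_j+\frac{\min(c_{1,j},c_{2,j})(u_j-v_j)^2}{u_j^2-c_{1,j}c_{2,j}}.
\]
This sum exceeds $v_j$, and every other layer $k$ can contribute $v_k$. Hence
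$S_A>S_N$. If $d=1$ and $L$ is uniform on $\{(0,1),(1,0)\}$, the sum equals
$\frac43v_1$.\qed

\begin{remark}
Putting every position in $A_0$ generates a secret key of rate $\ip{u}{\one}$.
So no upper bound on $S_A$ that also holds for key agreement can be smaller than
$\ip{u}{\one}$. For $d=1$ and $c_1=c_2=c<u$, however, $S_A=2cu/(c+u)$ lies
strictly below both $u$ and the sum capacity $2c$ without secrecy. Lemma
\ref{lem:conv} reaches this value because its two inequalities share the same
$x_i$.
\end{remark}

\section{Coding without public levels}\label{sec:hidden}
\subsection{Locating the errors}
Now the users must find out for themselves what has arrived. Let $\tilde L_i$ be
the number of leading zero coordinates of $N_{i'}$, so that $\tilde L_i\ge L_i$.
The next lemma is an instance of the fact that many equality tests cost $O(1)$
bits each \cite{FKNN}.

\begin{lemma}\label{lem:locate}
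Let $\epsilon>0$. After $n$ channel uses, both users can learn $\tilde L_i^n$,
with exponentially small error probability, by a noiseless exchange that uses
public randomness. The exchange has $d\lceil\log p\rceil$ steps of fixed
lengths, and each user sends at most $n(H(L_i)+4+\epsilon)$ bits.
\end{lemma}
\begin{proof}
Let $D_1,\dots,D_n$ be public, independent and uniform on $\FF_p^d$. The pairs
$(X_{i,t}+D_t,\,Y_{i',t}+D_t)$ are i.i.d.\ whatever the inputs are. Each user
writes its member of the pair as a string of $\ell=d\lceil\log p\rceil$ bits,
coordinate by coordinate, with the least significant bit of each coordinate
first. Let $F_t\in\{1,\dots,\ell,\infty\}$ be the first place where the two
strings differ. It determines $\tilde L_{i,t}$.

At step $s=1,\dots,\ell$, both users know which $t$ have $F_t<s$. Each user
forms the binary vector of its $s$-th bits, with zeros at those $t$. The two
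vectors differ exactly where $F_t=s$. The users exchange the values of one
linear hash of their vectors. By Lemma \ref{lem:hash}, both recover the
difference if the hash has rate $H(1\{F=s\}\,|\,1\{F<s\})+\epsilon/\ell$. By the
chain rule, these rates add up to $H(F)+\epsilon$.

It remains to bound $H(F)$. The variable $F$ is determined by $L_i$, by
$\Gamma=\tilde L_i-L_i+1$, and by the index $\beta$ of the first differing bit
within coordinate $\tilde L_i+1$; we set $\beta=1$ if $F=\infty$. For $s\ge0$,
we have $\Pr\{\Gamma>s\}\le p^{-s}\le2^{-s}$. At the first differing coordinate,
the two values form a uniform pair of distinct elements of $\{0,\dots,p-1\}$. At
most $(p-1)2^{-s}$ other elements are congruent to a given one modulo $2^s$, so
$\Pr\{\beta>s\}\le2^{-s}$. Thus $\Gamma$ and $\beta$ have means at most $2$. The
entropy of a positive integer variable is at most its mean, by comparison with
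the law $2^{-k}$, $k\ge1$. Hence $H(F)\le H(L_i)+4$.\qed
\end{proof}

\subsection{Conversion from public levels}
We prove Theorem \ref{th:hidden}. Put $\eta=H(L_1)+H(L_2)+8$, and note that
$\Delta\ge2\eta\ge2H(L)$.

\subsubsection{Outer bounds.}
A code for hidden levels is also a code for public levels, and revealing the
levels adds at most $nH(L)$ to each leakage. Apply \eqref{eq:conv} with
\eqref{eq:leakJ} or \eqref{eq:leakI}. For joint secrecy, this gives
$((R_1-H(L))^+,(R_2-H(L))^+)\in\cR_J(u)$. For individual secrecy with
$R_1\ge R_2$, it gives $(\max\{R_1-H(L),R_2\},R_2)\in\cR_I(u)$. For a
non-adaptive code, revealing the levels adds no leakage, so $\cR_J(v)$ and
$\cR_I(v)$ remain outer bounds.

\subsubsection{Adaptive inner bounds.}
The analysis in Section \ref{sec:code} uses only two properties of the levels.
They are i.i.d.\ and independent of the messages and the private randomness, and
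the coordinates that arrive are intact. The pair $(\tilde L_1,\tilde L_2)$ has
both properties. It gives regions at least as large as those of $L$, because
\eqref{eq:RJ} and \eqref{eq:RI} grow with $c_1,c_2$ and $u$.

Run the code for $(\tilde L_1,\tilde L_2)$, and after each round run Lemma
\ref{lem:locate} for both links. The bits of this exchange are sent over the
channel itself, one direction at a time, at rates close to $C_1$ and $C_2$.
Meanwhile, the listening user sends fresh uniform symbols, and the speaking user
discards its output. As $\epsilon\to0$, this lengthens the code by the factor
$1+\theta$, where $\theta=\eta/C_1+\eta/C_2$.

Consider the ideal run in which the users carry out the exchanges, but then use
the true $\tilde L_1^n,\tilde L_2^n$. Let $\tilde Z$ be the eavesdropper's
entire output in this run. Its symbols during the exchanges are uniform and
independent of the messages and of its other symbols. So the ideal run has zero
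leakage for each value of the public randomness. Fix a value for which the
probability $\xi$ that some exchange fails is exponentially small. The
eavesdropper's output $Z^{n'}$ in the real run, of total length $n'=O(n)$,
equals $\tilde Z$ unless an exchange fails. The real leakage is therefore at
most
\[
H(Z^{n'}|\tilde Z)\le h_2(\xi)+\xi n'\log q\to0,
\]
where $h_2$ is the binary entropy.

Thus $(R_1,R_2)/(1+\theta)$ is achievable whenever $(R_1,R_2)$ lies in the
corresponding region of Theorem \ref{th:main}. Put $C^*=\max(C_1,C_2)$. Since
$H(N_{i'}|L_i)=\log q-\ip{c_i}{\one}$, we have
\begin{equation}\label{eq:cap}
\ip{c_i}{\one}-H(L_i)\le C_i\le\ip{c_i}{\one}.
\end{equation}
Hence $R_i\le C^*+\eta\le(1+\theta)C^*$, and the loss $\theta R_i/(1+\theta)$ is
at most $\theta C^*=\Delta$.

\subsubsection{Non-adaptive inner bounds.}
Use the encoders of Section \ref{sec:na}, with each of $R_{i,s}$ and $R_{i,a}$
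lowered by $H(L)+3\epsilon$, or to zero. The leakage is still zero. To decode
the part sent on a class $A$, User $i'$ lists the typical sequences $L_i^n$
under which at least $n(c_i(A)-\epsilon)/\log p$ positions of $A$ arrive. The
list has at most $2^{n(H(L_i)+\epsilon)}$ members and contains the true sequence
with probability tending to one. The decoder looks for the unique message whose
codeword matches the output on the arriving positions of some listed sequence.
Over the random matrix, a wrong codeword differs from the true one by a uniform
vector independent of the noise. It therefore passes the test for a given
sequence with probability at most $2^{-n(c_i(A)-\epsilon)}$. By the union bound,
some wrong message passes with probability at most $2^{-n\epsilon}$. As
$\epsilon\to0$, each user loses at most $2H(L)\le\Delta$. This proves Theorem
\ref{th:hidden}.\qed

\subsection{Application to $q$-ary symmetric noise}
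The noise of Corollary \ref{cor:qsc} is layered, with independent levels
$L_i\in\{0,d\}$ and $\Pr\{L_i=d\}=\gamma_i$. Hence $H(L_i)\le1$, and
\eqref{eq:cap} gives $C_i=\gamma_i\log q+O(1)$. It follows that $\Delta=O(1)$.
Every layer has $c_{i,j}=\gamma_i\log p$ and $u_j=\mu\log p$, so \eqref{eq:RJ}
and \eqref{eq:RI} depend on $x_i$ only through the mean of its entries.
Eliminating this mean gives the stated inequalities. For
$\gamma_1=\gamma_2=\gamma$, adding the two joint secrecy inequalities gives the
sum-rate $\frac{2\gamma\mu}{\gamma+\mu}\log q$, attained at $R_1=R_2$.
Substituting $\mu=\gamma(2-\gamma)$ for adaptive codes, and $\gamma$ for $\mu$
for non-adaptive codes, proves the corollary.\qed

\subsection{Arbitrary identically distributed noises}
We prove Theorem \ref{th:iid}. If $C=0$, the noise is uniform and $S_A=S_N=0$.
Assume $C>0$.

\subsubsection{Non-adaptive codes.}
The pair $(C,0)$ is achieved by letting User 2 jam. For the converse, the error
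probability for each message depends only on the marginal law of the noise on
its link, so we may set $N_1=N_2$. Put $J=Z+N_1$. Since $N_1^n$ is independent
of $(M_1,M_2,Z^n)$, we have $I(M_1,M_2;J^n)\le I(M_1,M_2;Z^n)$. Now
$Y_i=J-X_i$, so \eqref{eq:chain1} and \eqref{eq:chain2} hold with $Y_2$ in place
of $\oY_2$. Here $H(J_t|U_t)=H(Y_{2,t}|U_t)$ and
$H(J^n|\Omega_1,\Omega_2)=nh$. Adding the two bounds and using \eqref{eq:leakJ}
gives $R_1+R_2\le\log q-h+o(1)$. Hence $S_N=C$.

\subsubsection{Adaptive codes.}
We generate a key from the jamming signals, as in \cite{Maurer,PB}. All later
transmissions use one linear code for both users simultaneously.
\begin{enumerate}
\item For $n$ uses, both users send uniform symbols. Put $Q=(Y_1,Y_2)$. The
variable $Y_1$ is uniform and independent of $(Z,N_1,N_2)$, and
$Y_1+Y_2-Z=N_1+N_2$. Hence $H(Q|Z)=\log q+g$.
\item User $i$ computes a linear hash of $Y_i^n$ of rate $h+\epsilon$. Both
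hashes are sent at once, with the same linear code of rate $C-\epsilon$. User
$i'$ subtracts the hash of $X_{i'}^n$ and recovers $N_i^n$ by Lemma
\ref{lem:hash}. Both users now know $Q^n$, except with exponentially small
probability. The eavesdropper's output in this step is a function of the sum $F$
of the two hashes.
\item Lemma \ref{lem:pa} gives a key $K$ of rate
$\log q+g-h-2\epsilon=C+g-2\epsilon$. Let both messages have this rate. The
users send $M_1+K$ and $M_2$ at once, again with one linear code of rate
$C-\epsilon$. The eavesdropper's output is a function of $M_1+M_2+K$.
\end{enumerate}
With a uniform key independent of $(Z^n,F)$, the leakage would be zero. The real
joint law of the messages and the eavesdropper's output is exponentially close
to this ideal one. The logarithms of the alphabet sizes are $O(n)$, so the
leakage tends to zero by the continuity of entropy. As $\epsilon\to0$, the
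sum-rate tends to
\[
\frac{2(C+g)}{1+h/C+(C+g)/C}=C\Big(1+\frac{g-h}{2C+g+h}\Big).
\]

\subsubsection{The case of equality.}
If $g>h$, then $S_A>S_N$. We have $g-h=I(N_1;N_1+N_2)$. If this is zero, the law
of $N_2+a$ is the same for all $a$ in the support of $N_1$. The noise law is
then invariant under the subgroup generated by the differences of support
points. Its support lies in one coset of that subgroup, so it is uniform on that
coset. Conversely, suppose that the noise is uniform on a coset. After a shift
of the outputs and a choice of basis, it is layered with constant and equal
levels. Publishing constant levels changes nothing, and $u=v$, so Corollary
\ref{cor:gain} gives $S_A=S_N$.\qed

\medskip
For example, on the binary channel with crossover probability $0.05$ on both
links, $S_N<0.714$ and $S_A>0.768$.

\section{Conclusion}\label{sec:end}
Adaptation can increase the secrecy sum capacity of the additive TW-WC even when
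the eavesdropper has no noise. For layered noise with public levels, the gain
under joint secrecy is exactly the gain of feedback on the associated broadcast
channel. For hidden levels, this holds up to the gap of Theorem
\ref{th:hidden}. All our codes remain secure if independent noise is added to
the eavesdropper's output, but we have not determined the regions in that case.
The exact regions for hidden levels over a fixed small field, and for noise that
is not layered, also remain open.

\appendix
\section{The associated broadcast channel}
We prove Corollary \ref{cor:bc} by showing that the broadcast capacity regions
are $\cR_J(u)$ with feedback and $\cR_J(v)$ without it. The latter result is due
to \cite{TseYates}. The converse with feedback is the usual degraded-channel
argument (cf.\ \cite{OL,LTD}), and the idea of sending a sum of two messages
before either is overheard is taken from \cite{WH}. We give the short proof,
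which parallels the wiretap proof step by step.

\subsubsection{Converse.}
Let $X_t$ be the input, $O_t$ the output of Receiver 1, and $J_t$ the pair of
both outputs. Put $U_t=(M_1,O^{t-1})$, and define $x_1$ as in Lemma
\ref{lem:conv} with $X_t$ in place of $X_{1,t}$. By Fano's inequality,
\begin{align*}
n(R_1-\delta)&\le\sum_t\big[H(O_t)-H(O_t|U_t)\big]\le n\ip{c_1}{\one-x_1},\\
n(R_2-\delta)&\le I(M_2;J^n|M_1)\le\sum_tH(J_t|U_t)-nH(L)=n\ip{u}{x_1}.
\end{align*}
Exchanging the receivers gives the other two conditions of $\cR_J(u)$. Without
feedback, the coupling of Section \ref{sec:conv} replaces $u$ by $v$.

\subsubsection{Achievability.}
Without feedback, sharing each layer in time achieves $\cT=\cR_J(v)$. With
feedback, take the classes and rates chosen for joint secrecy in Section
\ref{sec:code}, and one more random matrix $G_0$. In the first round, the
transmitter sends $G_iM_{i,s}$ on $A_i$ and $G_0(M_{1,a}+M_{2,a})$ on $A_0$. The
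report $W_i$ lists symbols of $A_i$ that only Receiver $i'$ heard.

By the condition on $R_K$ in \eqref{eq:r2} and Lemma \ref{lem:rank}, the rows of
$G_0$ heard by at least one receiver have full column rank with probability
tending to one. Applying a left inverse, and assigning each of these rows to a
receiver that heard it, we can write
\[
M_{1,a}+M_{2,a}=K_1+K_2,
\]
where $K_i$ is known to Receiver $i$ and to the transmitter. Put
$V=M_{1,a}-K_1=K_2-M_{2,a}$. In the second round, the transmitter sends
$G_3(V,W_1,W_2)$ on $A_3$. Receiver $i$ knows $K_i$ and $W_{i'}$, so its only
unknowns are $M_{i,a}$ and $W_i$. It solves for these and then for $M_{i,s}$,
under the same conditions \eqref{eq:r1} and \eqref{eq:r2}. Hence $\cR_J(u)$ is
achievable.\qed

\end{document}
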